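# Spatial Variation Identifies Directed Cyclic Graphical Models with Gaussian Noise and Unmeasured Confounding: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene regulatory networks contain feedback loops, are subject to unmeasured confounding, and change across a tissue. Whether the changes alone can identify a network with both feedback and confounding has been open beyond two variables. We answer this question for linear structural equation models whose coefficients vary in space and whose unknown, unrestricted noise covariance does not. Only covariances are used, so the noise may be Gaussian. For $m\ge2$ regions carrying random directed graphs of edge density $\theta$, we establish a sharp threshold at $\theta=(m-1)/(2m)$. Below it, the regional graphs, all regulatory effects and the noise covariance are generically the unique sparsest explanation of the data. Above it, the effects are not identifiable even when the graphs are known. Two regions therefore suffice at every density below $1/4$. They also suffice for an explicit class of sparse graphs. With region-specific noise scales, the only ambiguity below the threshold is a simultaneous reversal of cycles. For continuously varying coefficients the threshold is $1/2$, and every graph without reciprocal edges is identifiable under every noise covariance.

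**Keywords:** Directed cyclic graphs; Covariate-dependent graphs; Unmeasured confounding; Generic identifiability; Random graphs

## 1 Introduction

Spatial transcriptomics makes it possible to compare gene regulation between parts of one tissue. Dawn and Ni (2025) model such data by a directed cyclic graph whose coefficients depend on location. Their model has a *cluster view*, with one graph per region, and a *functional view*, with a continuously varying coefficient matrix. To orient edges, they assume independent non-Gaussian noises and appeal to Lacerda et al. (2008). They leave confounders to future work. This is a serious restriction, because any unmeasured regulator of two analyzed genes can correlate their noises.

Much of the work on confounded heterogeneous data holds the coefficients fixed and lets the noise change. Examples are Rothenhäusler et al. (2015) for cyclic graphs, and Zou et al. (2026) and Xu et al. (2026) for acyclic graphs. These results do not apply when the network itself changes. Econometric rank conditions allow changing coefficients, but take the pattern of zeros as known (Bacchiocchi and Kitagawa, 2024).

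The closest work is that of Zhou, He and Ni (2022), who proposed identification from varying coefficients and an invariant noise covariance. They treat three cases: two variables, acyclic graphs with confounding, and disjoint cycles without confounding. They leave open the identification of both graphs and effects for multivariate cyclic models with confounding. The survey of Ni (2026, Section 8.3) still records this case as uncovered. Back and Choi (2026) identify spatially varying graphs by the same principle, assuming no cycles and no confounders.

Here we allow overlapping cycles, reciprocal edges, region-specific graphs and confounding between every pair of genes. Our main result determines how dense a network $m$ regions can identify. Counting parameters shows that the density cannot exceed $(m-1)/(2m)$. We prove that this bound is attained, globally and with the graphs unknown.

Section 2 sets up the model. Sections 3 and 4 treat the cluster view and the functional view, and Section 5 discusses the limits of the results. Proofs are in the Appendix.

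## 2 Model

### 2.1 Notation and General Formulation

Let $Y\in\mathbb R^p$ be the expression vector at location $X$, and suppose that
$$
Y=M(X)+B(X)Y+E,\qquad \mathbb E(E\mid X)=0,\qquad \operatorname{Cov}(E\mid X)=\Omega. \tag{1}
$$
The intercept $M(\cdot)$ is arbitrary. The matrix $B(x)$ has zero diagonal, and $W(x)=I-B(x)$ is invertible. The covariance $\Omega$ is positive definite, and its off-diagonal entries represent confounding. With $\Theta=\Omega^{-1}$, the precision matrix of $Y$ at $x$ is
$$
K(x)=W(x)^\top\Theta\,W(x). \tag{2}
$$
Under Gaussian noise, $K(\cdot)$ carries all the information about $(B(\cdot),\Omega)$.

We identify an edge $k\to u$ with the matrix position $(u,k)$. A graph $G$ is thus a set of off-diagonal positions. We write $\mathbb R^G$ for the matrices supported on $G$, $\mathcal W(G)=I+\mathbb R^G$, and $\mathrm{pa}(u)$ for the parents of $u$. Degrees count incoming and outgoing edges. The edges $k\to u$ and $u\to k$ are *reciprocal*.

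The matrices of spectral radius below one form a nonempty open subset of $\mathbb R^G$. Our almost-everywhere statements therefore hold for almost every stable model. Competing models need not be stable.

### 2.2 Regions and Competing Models

In the cluster view, $B(\cdot)$ takes the value $B_\ell\in\mathbb R^{G_\ell}$ on region $\ell=1,\dots,m$. A *competitor* is a tuple $(\Omega',B_1',\dots,B_m')$ that gives the same $m$ precision matrices and has at most $\sum_\ell|G_\ell|$ nonzero coefficients in total. Its graphs are otherwise arbitrary.

**Definition 1.** The sequence $(G_1,\dots,G_m)$ is *identifiable* if, for Lebesgue-almost every $(\Omega,B_1,\dots,B_m)$, the only competitor is that tuple itself.

Dawn and Ni also let noise scales depend on the region. Accordingly, the *scaled model* has noise covariance $S_\ell\Omega S_\ell$ in region $\ell$, with unknown positive diagonal matrices $S_\ell$. Its competitors are scaled models too.

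## 3 Identifiability in the Cluster View

Fix $\alpha,\beta\in(0,1]$. Each ordered pair of distinct genes is a candidate edge with probability $\alpha$. Each candidate is active in each region with probability $\beta$. All these choices are independent. Every $G_\ell$ is then a random directed graph of density $\theta=\alpha\beta$. The graphs coincide when $\beta=1$ and are independent when $\alpha=1$.

**Theorem 1.** *Fix $m\ge2$, $\alpha$ and $\beta$, and put $\theta_m=(m-1)/(2m)$. The following hold with probability tending to one as $p\to\infty$.*

*(i) If $\theta<\theta_m$, then $(G_1,\dots,G_m)$ is identifiable.*

*(ii) If $\theta<\theta_m$, then for almost every parameter of the scaled model, each competitor arises by applying one permutation to the rows of all the matrices $I-B_\ell$ and rescaling the rows to restore a unit diagonal. Suppose also that, in region 1 of both models, the product of the coefficients around every cycle has modulus below one. Then the two models have the same coefficients and noise covariances.*

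*(iii) If $\theta>\theta_m$, then almost every parameter has a continuum of competitors with the same graphs and different coefficients.*

The thresholds for two, three and four regions are $1/4$, $1/3$ and $3/8$. The next result covers sparse networks through a deterministic condition.

**Theorem 2.** *Let $m\ge2$, and let $G=\bigcup_\ell G_\ell$ have maximum degree $\Delta$, with $2\Delta(\Delta+1)<p$. Suppose that for each edge $k\to u$ of $G$, node $k$ has two parents in $G_1$ that differ from $u$ and that, in $G$, are parents neither of $u$ nor of any other parent of $u$. Then $(G_1,\dots,G_m)$ is identifiable.*

For example, the condition on parents holds for a common graph with all in-degrees at least two, no reciprocal edges, and no undirected cycle of length three or four.

**Corollary 1.** *In the setting of Theorem 1(i) or Theorem 2, fix the graphs. Draw independent Gaussian samples from the regions, with a constant intercept in each region and sample sizes proportional to $n$. For almost every parameter, minimizing*
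$$
-2\sup(\text{log-likelihood})+\log n\sum_\ell|G_\ell'|
$$
*over all graph sequences selects the true one with probability tending to one as $n\to\infty$.*

## 4 Identifiability in the Functional View

With many locations, the conditions on parents can be dropped. One ambiguity in the effects then has to be described.

An edge $k\to u$ is *uninstrumented* if $\mathrm{pa}(k)\subseteq\mathrm{pa}(u)$. A *shear* of $G$ is a matrix with unit diagonal whose other nonzero entries lie on uninstrumented edges. By Lemma 2 below, replacing $(W(\cdot),\Omega)$ by $(CW(\cdot),C\Omega C^\top)$ for a shear $C$ preserves (2) and keeps the coefficients supported on $G$.

Call $G$ *orderable* if its nodes can be listed so that the $i$th node has at most $i-1$ edges to or from earlier nodes. Every graph of maximum degree below $p/2$ is orderable, by Lemma 1.

**Theorem 3.** *Suppose that either*

*(a) $G$ has no reciprocal edges and $\Omega$ is any positive definite matrix, or*

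*(b) $G$ is orderable and $\Omega$ lies outside a null set depending on $G$.*

*Take $m>p(p+1)/2$ locations $x_1,\dots,x_m$. For almost every $(B(x_1),\dots,B(x_m))\in(\mathbb R^G)^m$, the following holds. If $(B'(\cdot),\Omega')$ gives the same $K(\cdot)$ and $B'(\cdot)$ is supported on a graph $G'$ with $|G'|\le|G|$, then*
$$
G'=G,\qquad \Omega'=C\Omega C^\top,\qquad W'(x)=CW(x)
$$
*for one shear $C$. The last identity holds whenever $B(x)\in\mathbb R^G$ avoids a null set depending only on $(G,\Omega)$.*

If $G$ has no uninstrumented edge, then $C=I$ and all effects are identified. The theorem applies almost surely to any random coefficient function whose values at some $m$ such locations have a joint density. An example is a nondegenerate Gaussian process conditioned on a stability event of positive probability.

**Corollary 2.** *A random directed graph of fixed density $\theta<1/2$ is orderable with probability tending to one, so Theorem 3(b) applies. For $\theta>1/2$, with probability tending to one, $K(x)$ generically fails to determine $B(x)$ even when $G$ and $\Omega$ are known.*

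## 5 Discussion

Spatial variation can replace both non-Gaussianity and the absence of confounders as a source of identification. Two regions already suffice for networks with a positive fraction of all possible edges.

Some invariance of the noise is necessary, since the empty graph fits any data when $\Omega$ may vary freely. Theorems 1 and 2 concern almost every $\Omega$ and make no claim at exactly diagonal $\Omega$, whereas Theorem 3(a) covers every $\Omega$. Theorem 1(iii) concerns the effects, and we have not shown that the graphs alone become unidentifiable above the threshold. We also give no finite-sample rates and no efficient algorithm. These are natural next problems.

## A Appendix

### A.1 Preliminary Lemmas

"Generic" means outside a proper algebraic subset. We use the following standard facts about semialgebraic sets (Bochnak et al., 1998).

- Such a set either has interior, or has lower dimension and is null.
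- A semialgebraic relation whose domain has interior admits a smooth selection on some open box.
- Projection does not increase dimension. A set has dimension at most that of its projection plus the largest fiber dimension.
- For nonempty $A$, $\dim(\overline A\setminus A)<\dim A$.

We also use that $N$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{Nd+v}{v}\le(Nd+1)^v$ patterns of vanishing and nonvanishing (Rónyai et al., 2001).

A matrix $T$ is *$\Theta$-skew* if $\Theta T+T^\top\Theta=0$. For positive definite $\Theta$, passing to a $\Theta$-orthonormal basis gives three facts. A $\Theta$-skew matrix of rank at most one is zero. A $\Theta$-skew matrix with $\operatorname{tr}T^2=0$ is zero. If $C^\top\Theta C=\Theta$ and $\operatorname{tr}C=p$, then $C=I$.

The first lemma is in the spirit of the sequential rank conditions of Rubio-Ramírez et al. (2010).

**Lemma 1.** *If $F$ is orderable, then for generic symmetric $\Theta$ no nonzero $\Theta$-skew matrix is supported on $F$ and the diagonal. If $F$ has maximum degree $\Delta<p/2$, then $F$ together with all edges out of any one node $j$ is orderable.*

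*Proof.* We use induction on $p$, the case $p=1$ being clear. It suffices to find one suitable $\Theta$. Let $u$ be the last node, let $b$ be the set of other nodes, and take $\Theta=\Theta_b\oplus1$ with $\Theta_b$ generic. A skew $T$ has $T_{bb}=0$ by induction, $T_{uu}=0$, and $\Theta_bT_{bu}+T_{ub}^\top=0$.

Let $Q$ and $P$ be the allowed supports of $T_{bu}$ and $T_{ub}$. Then $|P|+|Q|\le|b|$. All square submatrices of a generic symmetric matrix are nonsingular, as the Hilbert matrix shows. So $\Theta_b[b\setminus P,Q]$ has full column rank, and $T=0$.

For the second claim, list $j$ first and suppose that $i$ nodes are listed. If $i>\Delta$, every unlisted node has fewer than $i$ edges of $F$ joining it to them. If $i\le\Delta$, the $p-i>\Delta$ unlisted nodes share at most $i\Delta$ such edges, so one of them has fewer than $i$. Adding the edge from $j$ gives at most $i$, and that node can be listed next. ∎

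**Lemma 2.** *An invertible $C$ satisfies $C\mathcal W(G)=\mathcal W(G')$ if and only if $G'=G$ and $C$ is a shear. Every shear is invertible.*

*Proof.* Suppose that $C\mathcal W(G)=\mathcal W(G')$. Then $C=CI\in\mathcal W(G')$. For $j\to k$ in $G$, the matrix $Ce_ke_j^\top$ lies in $\mathbb R^{G'}$. Its $(k,j)$ entry is $1$, so $G\subseteq G'$, and equality follows by dimension. Its $(u,j)$ entry is $C_{uk}$, so $C_{uk}\ne0$ forces $\mathrm{pa}(k)\subseteq\mathrm{pa}(u)$.

Conversely, the same calculation shows that a shear maps $\mathcal W(G)$ into itself. Parent sets grow strictly along uninstrumented edges. A shear is therefore unit triangular in some order, and the map is onto. ∎

### A.2 From a Rank Condition to Global Identifiability

For a region $\ell_0$, let $\ell_1$ be the smallest index different from $\ell_0$. Given also a node $j$, call $(N_1,\dots,N_m)$ *admissible* if:

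- each $N_\ell$ is supported on $G_\ell$ and the diagonal, except that column $j$ of $N_{\ell_0}$ is unrestricted;
- $N_{\ell_1}$ has zero diagonal.

**Condition (R).** For every $(\ell_0,j)$, the only admissible tuple for which all the matrices
$$
D_\ell=N_\ell W_\ell^{-1}-N_mW_m^{-1},\qquad \ell<m, \tag{3}
$$
are $\Theta$-skew is zero.

Here $\Theta$ is symmetric, and $W_\ell$ is invertible and supported on $G_\ell$ and the diagonal. For each $(\ell_0,j)$ this is a rank condition, so it holds generically once it holds at one point. It is invariant under $(\Theta,W_\ell)\mapsto(S\Theta S,S^{-1}W_\ell S_\ell)$ for invertible diagonal $S$ and $S_\ell$.

We parametrize the basic model by $\Theta$ and $W_\ell\in\mathcal W(G_\ell)$. In the scaled model we put $W_\ell=S_\ell^{-1}(I-B_\ell)$, whose diagonal is free and positive, and normalize $\Theta$ to have unit diagonal. By the invariance, if (R) holds generically, it does so in both parameter spaces.

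**Proposition 1.** *Suppose that (R) holds generically.*

*(a) If $G_1$ has no uninstrumented edge, then $(G_1,\dots,G_m)$ is identifiable.*

*(b) Suppose that in every $G_\ell$, for all $k\ne u$, node $k$ has a parent outside $\mathrm{pa}(u)\cup\{u\}$. Then the conclusions of Theorem 1(ii) hold.*

The proof deletes one row and column of a precision matrix, a device that Drton et al. (2023) used to recover out-degrees.

*Proof.* Work in either model. Let $\Phi$ send the parameter to $(W_\ell^\top\Theta W_\ell)_\ell$. Let $L_{\ell j}$ be the space of tangent vectors that move only column $j$ of $W_\ell$.

*Step 1: if $d\Phi(v)$ is supported on row and column $j$ of region $\ell_0$, then $v\in L_{\ell_0j}$.*

Write $v=(\dot\Theta,\dot W_1,\dots,\dot W_m)$. Every symmetric matrix supported on row and column $j$ equals $W_{\ell_0}^\top\Theta ze_j^\top$ plus its transpose, for some vector $z$. Subtract the appropriate $ze_j^\top$ from $\dot W_{\ell_0}$, and call the resulting tuple $(N_\ell)$. Then
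$$
\Theta N_\ell W_\ell^{-1}+(N_\ell W_\ell^{-1})^\top\Theta=-\dot\Theta\quad\text{for all }\ell,
$$
so the matrices (3) are skew.

Choose a diagonal $S$ such that $N_{\ell_1}-SW_{\ell_1}$ has zero diagonal. Applying (R) to $(N_\ell-SW_\ell)_\ell$ gives $N_\ell=SW_\ell$, and hence $\dot\Theta=-\Theta S-S\Theta$. In the basic model $N_{\ell_1}$ has zero diagonal, and in the scaled model $\dot\Theta$ does. Either way $S=0$, which proves the claim. The case $z=0$ shows that $d\Phi$ is injective.

*Step 2: for almost every parameter and every competitor with graphs $G_\ell'$, the matrix $C_\ell=W_\ell'W_\ell^{-1}$ maps the affine hull of the allowed $W_\ell$ onto that of the allowed $W_\ell'$.*

Suppose not. Then for some $(G_\ell')$ there is a smooth selection $\psi$ of violating competitors on an open box where (R) holds. We have $\Phi=\Phi'\circ\psi$, so $d\psi$ is injective. The competing model has no more parameters, so $d\psi$ is bijective.

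Moving column $j$ of $W'_\ell$ changes only row and column $j$ of the $\ell$th precision matrix. Step 1 therefore gives $d\psi^{-1}(L'_{\ell j})\subseteq L_{\ell j}$. The dimensions on the two sides have the same sum over $(\ell,j)$, so all these inclusions are equalities. Thus moving column $j$ of $W_\ell$ changes nothing in the competitor except column $j$ of $W_\ell'$.

Along such a motion, $C_\ell^\top\Theta'C_\ell=\Theta$ with $\Theta$ and $\Theta'$ fixed. Hence $C_\ell^{-1}\dot C_\ell$ is $\Theta$-skew. It annihilates the other $p-1$ columns of $W_\ell$, so it is zero. For fixed $\Theta$, the matrix $C_\ell$ is therefore constant on the box. It maps the first affine hull into the second, and their dimensions agree. This contradicts the choice of $\psi$.

*Step 3: proof of (a).* By Lemma 2, $C_1=I$ and every $C_\ell$ has unit diagonal. Thus $\Theta'=\Theta$, and each $C_\ell$ preserves $\Theta$ and has trace $p$. Hence $C_\ell=I$.

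*Step 4: proof of (b).* Let $H_j$ be the span of $e_j$ and the vectors $e_k$ with $j\to k$ in $G_\ell$. By Step 2, $C_\ell H_j$ is a coordinate subspace. By hypothesis,
$$
\bigcap_{j\in\mathrm{pa}(k)\cup\{k\}}H_j=\mathbb Re_k .
$$
So $C_\ell$ permutes the coordinate lines. As $\Theta$ and $\Theta'$ have unit diagonal, it is a signed permutation.

The hypothesis forces $p\ge3$. The off-diagonal entries of a generic $\Theta$ above the diagonal have distinct nonzero moduli, so only the signed permutations $\pm I$ preserve it. Hence $C_\ell=\pm C_1$. There is thus one permutation $\pi$ such that row $i$ of $W_\ell'$ is $\pm$ row $\pi(i)$ of $W_\ell$, for all $\ell$.

If $\pi(i)\ne i$, then $(B_1')_{i,\pi(i)}=1/(B_1)_{\pi(i),i}$. A nontrivial cycle of $\pi$ therefore gives cycles in the two models with reciprocal products. As in Lacerda et al. (2008) and Rothenhäusler et al. (2015), the bound on cycle products forces $\pi$ to be the identity. Positivity of the diagonals then gives $C_\ell=I$. ∎

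### A.3 Proof of Theorem 1

The main work is the following proposition. "With high probability" means with probability $1-O(p^{-A})$ for every fixed $A$, so polynomially many such events may be intersected. Constants may depend on $m,\alpha,\beta$.

**Proposition 2.** *If $\theta<\theta_m$, then with high probability (R) holds generically.*

*Proof.* Fix $(\ell_0,j)$. We start with graphs more than twice as dense as the true ones and thin them twice. At the first level, the map $N\mapsto D$ in (3) is injective. After the first thinning, the skew solutions form a space of small dimension. After the second, none remain.

*Coupling.* A *slot* is a triple $(\ell,u,k)$, standing for the entry $(N_\ell)_{uk}$. For $u\ne k$, take independent uniform variables $U_{uk}$ and $U_{\ell uk}$ on $[0,1]$. Call the slot *$s$-open* if $U_{uk}\le\alpha^s$ and $U_{\ell uk}\le\beta^s$. The $1$-open slots are the edges of the graphs $G_\ell$.

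Given the indicators of all these inequalities at level $s$, an $s$-open slot is $s'$-open with probability $\theta^{s'-s}$, for $s'>s$. Slots at different positions $(u,k)$ behave independently. Since $2\theta<(m-1)/m$, we can choose $0<s_0<s_1<1$ with
$$
\theta^{s_0}<\frac{m-1}{m},\qquad \mu:=\theta^{s_1-s_0}<\frac12. \tag{4}
$$

Put $r=\lceil\log^2p\rceil$ and fix a partition of the nodes into blocks of sizes between $r$ and $2r$. A slot is *removable* if $u$ and $k$ lie in different blocks and $(\ell,k)\ne(\ell_0,j)$. Let $\mathcal N(s)$ be the space of tuples supported on the slots allowed for admissible tuples together with the $s$-open removable slots. Then $\mathcal N(s_0)\supseteq\mathcal N(s_1)\supseteq\mathcal N(1)$, and the last is the admissible space.

Assign algebraically independent real numbers to all slots and to the entries of $\Theta$ on and above the diagonal. Let $W_\ell$ carry its assigned numbers on the diagonal and on the edges of $G_\ell$ inside blocks, and zeros elsewhere. Each $W_\ell$ is invertible and block diagonal. So $N\mapsto D$ acts separately on each row segment $\{u\}\times a$, where $a$ is a block.

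Let $\mathcal Z(s)$ be the subspace of $\mathcal N(s)$ on which all $D_\ell$ are $\Theta$-skew. We must show that $\mathcal Z(1)=0$.

**Step 1: with high probability, $N\mapsto D$ is injective on $\mathcal N(s_0)$.**

Suppose that $D$ vanishes on $\{u\}\times a$. Then this segment of $N_\ell W_\ell^{-1}$ is a row vector $c\in\mathbb R^a$ that does not depend on $\ell$. Define
$$
A=\{(\ell,k):k\in a\setminus\{u,j\},\ (\ell,u,k)\text{ is not }s_0\text{-open}\}.
$$
We have
$$
\sum_{i\in a}c_i(W_\ell)_{ik}=0 \tag{5}
$$
for $(\ell,k)\in A$, and also for $(\ell,k)=(\ell_1,u)$ if $u\in a$.

By (4), $m(1-\theta^{s_0})>1$. Hoeffding's inequality gives $|A|\ge(1+\kappa)|a|$, for a constant $\kappa>0$, with failure probability exponentially small in $r$.

Join $i\in a\setminus\{u\}$ to $(\ell,k)\in A$ when $k\to i$ belongs to $G_\ell$. These edges involve rows other than $u$, so they are independent of $A$. Suppose that no matching covers $a\setminus\{u\}$. By Hall's theorem, some $t$ nodes have all their neighbors in a subset of $A$ of size $t-1$. The rest of $A$ involves at least $\kappa r/m$ distinct nodes $k$. The probability of this event is at most
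$$
\sum_{t\ge1}\left[4mr^2(1-\theta)^{\kappa r/m-1}\right]^t,
$$
which is exponentially small in $r$.

If $u\in a$, extend the matching by pairing $u$ with $(\ell_1,u)$. The matched equations (5) have nonzero determinant, by algebraic independence. Hence $c=0$, and $N$ vanishes on the segment. A union bound over $(u,a)$ completes the step.

**Step 2: with high probability, $\dim\mathcal Z(s_1)=O(r^{10})$.**

Condition on all variables inside blocks and on the level-$s_0$ indicators between blocks, and assume the conclusion of Step 1. List the blocks with the one containing $j$ first. Let $b_0$ be the shortest initial union of size at least $r^5$.

Consider a later block $a$, and let $b$ be the union of the blocks before it. Put $h=(m-1)|a|$, and form two matrices with $h$ columns:
$$
P=\big[D_1[b\cup a,a]\ \cdots\ D_{m-1}[b\cup a,a]\big],\qquad
Q=\big[D_1[a,b]^\top\ \cdots\ D_{m-1}[a,b]^\top\big].
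$$
For a subspace $V\subseteq\mathbb R^h$ of dimension $\rho\ge1$, let $\mathcal E_V$ be the space of pairs $(P,Q)$ that arise from $\mathcal N(s_1)$ and have all their rows in $V$. Put $\varepsilon=1/2-\mu$. We claim that with high probability, simultaneously for all $V$,
$$
\dim\mathcal E_V\le(1-\varepsilon)\rho|b|+O(r^2). \tag{6}
$$

*Proof of (6).* Let $\mathcal S_V$ consist of the tuples in $\mathcal N(s_0)$ supported on positions $(b\times a)\cup(a\times b)$ for which all rows of $P$ and $Q$ lie in $V$. Step 1 gives $\dim\mathcal S_V\le2\rho|b|$. Let $\Pi_V$ be the lexicographically first set of slots onto which $\mathcal S_V$ projects isomorphically.

An element of $\mathcal E_V$ is determined by the entries of $N$ in $\Pi_V$ and in $a\times a$. There are $O(r^2)$ slots in $a\times a$, and at most $2r$ slots of $\Pi_V$ are not removable. Each removable slot of $\Pi_V$ survives to level $s_1$ with probability $\mu$. The slots form independent groups of size at most $m$. By Hoeffding's inequality, the probability that more than
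$$
(2\mu+\varepsilon)\rho|b|=(1-\varepsilon)\rho|b|
$$
of them survive is at most $\exp(-\varepsilon^2|b|/m)$.

It remains to count the possible sets $\Pi_V$. Write $V=\{x:xR=0\}$ for an $h\times h$ matrix $R$. The space $\mathcal S_V$ is a direct sum over the blocks in $b$. Each summand is the kernel of a matrix with $O(r^2)$ rows and columns whose entries are linear in $R$. The set $\Pi_V$ is determined by which minors of these matrices vanish.

There are $p\,2^{O(r^2)}$ such minors, of degree $O(r^2)$ in $O(r^2)$ variables. The bound on zero patterns leaves $\exp(O(r^4))$ possibilities for $(\Pi_V,\rho)$. Since $|b|\ge r^5$, a union bound proves (6).

*A consequence of (6).* Consider matrices $\Xi=[\Theta_b\ \ \Gamma]$ of size $|b|\times|b\cup a|$, with $\Theta_b$ symmetric. We claim that for generic $\Xi$ and every $N\in\mathcal N(s_1)$,
$$
\Xi P+Q=0\quad\Longrightarrow\quad P=Q=0. \tag{7}
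$$
If $P=0$, then $Q=0$. Otherwise let $V$ be the row space of $P$, of dimension $\rho\ge1$. The equation forces $(P,Q)\in\mathcal E_V$. The triples $(V,P,Q)$ therefore form a semialgebraic set of dimension at most
$$
\rho h+(1-\varepsilon)\rho|b|+O(r^2). \tag{8}
$$

Fix a triple, and let $J$ index $\rho$ independent rows of $P$. For each $i\in b\setminus J$, row $i$ of the equation determines the entries $\Xi_{ik}$ with $k\in J$ from those with $k\notin J$. Symmetry identifies none of the determined entries with one another or with the entries that determine them. So $\Xi$ is confined to a set of codimension at least $\rho(|b|-\rho)$.

For large $p$ this exceeds (8), because $\rho\le h=O(r)$ and $|b|\ge r^5$. The matrices $\Xi$ violating (7) thus form a set of lower dimension, as claimed.

*Induction over blocks.* Let $z(b)$ be the dimension, for generic $\Theta_b$, of the space of $\Theta_b$-skew tuples $(D_\ell[b,b])_\ell$ arising from $\mathcal N(s_1)$. On $b\cup a$, use the symmetric matrix with diagonal blocks $\Theta_b$ and $I$ and off-diagonal block $t\Gamma$. The unknowns $D[a,a]$ vary independently of the others, so we may replace them by $D[a,a]/t$. Omitting the index $\ell$, the $(b,b)$ and $(b,a)$ equations become
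$$
\Theta_bD_{bb}+D_{bb}^\top\Theta_b+t(\Gamma D_{ab}+D_{ab}^\top\Gamma^\top)=0,
$$
$$
\Theta_bD_{ba}+\Gamma D_{aa}+D_{ab}^\top+tD_{bb}^\top\Gamma=0.
$$
At $t=0$ the second family of equations is $\Xi P+Q=0$. By (7), the solution space then has dimension $z(b)$. Its dimension is no larger for small $t\ne0$, and adding the $(a,a)$ equations cannot increase it. Hence $z(b\cup a)\le z(b)$.

Iterating and using Step 1, we obtain $\dim\mathcal Z(s_1)\le m|b_0|^2=O(r^{10})$.

**Step 3: every nonzero $N\in\mathcal Z(s_1)$ is nonzero on removable slots at $\sqrt p$ or more positions.**

Suppose that $N$ has fewer such positions. Mark the diagonal blocks and the block pairs containing those positions. Put $W=W_{\ell_0}$, and let $y$ be column $j$ of $N_{\ell_0}$. Each $D_\ell$ is a matrix supported on the marked blocks plus a multiple of $ye_j^\top W^{-1}$.

Thus $W^{-1}D_\ell W$ is supported on the marked blocks and column $j$. It is skew for $W^\top\Theta W$, whose distinct entries are again algebraically independent. The marked blocks form a graph of maximum degree $O(r\sqrt p)<p/2$. Lemma 1 gives $D_\ell=0$, and Step 1 gives $N=0$.

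**Step 4: with high probability, $\mathcal Z(1)=0$.**

We use a minimum-distance argument of the kind familiar from erasure decoding (Tillich and Zémor, 2000). Condition now on the variables inside blocks and on the level-$s_1$ indicators between blocks. These determine $\mathcal Z(s_1)$, and we assume that it satisfies the conclusions of Steps 2 and 3. Let $d$ be its dimension.

A nonzero vector of minimal support in $\mathcal Z(s_1)$ is determined up to scale by the vanishing of $d-1$ coordinates. So there are at most $(mp^2)^d$ minimal supports. If $\mathcal Z(1)\ne0$, one of them survives entirely to level $1$. By Step 3, this has probability at most
$$
(mp^2)^{O(r^{10})}\,\theta^{(1-s_1)\sqrt p},
$$
which is smaller than any power of $1/p$. A union bound over $(\ell_0,j)$ completes the proof. ∎

*Proof of Theorem 1.* Let $\theta<\theta_m$. The hypothesis of Proposition 1(b) fails with probability at most $mp^2(1-\theta(1-\theta))^{p-2}$. It implies the hypothesis of Proposition 1(a). Parts (i) and (ii) now follow from Propositions 1 and 2.

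Let $\theta>\theta_m$. Since $\sum_\ell|G_\ell|=(m\theta+o_P(1))p^2$, with probability tending to one
$$
\frac{p(p+1)}2+\sum_\ell|G_\ell|>m\,\frac{p(p+1)}2 .
$$
Near a generic parameter $\Phi$ has constant rank, so its fiber there is a manifold of positive dimension. The coefficients and precision matrices determine $\Theta$, so distinct points of the fiber have distinct coefficients. This proves (iii). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The graph $G_1$ has no uninstrumented edge, so by Proposition 1 it suffices to verify (R). Fix $(\ell_0,j)$. Let $A$ be the matrix with ones on $G_1$ and zeros elsewhere. Take $W_1=I-tA$, take $W_\ell=I$ for $\ell\ge2$, and take $\Theta$ generic.

For an admissible tuple, put $Z=tN_{\ell_1}\in\mathbb R^G$ and $E_\ell=N_\ell-N_{\ell_1}$. Each $E_\ell$ is supported on $G$, the diagonal and column $j$, and $E_{\ell_1}=0$. The matrices $N_\ell W_\ell^{-1}-N_{\ell_1}$ are
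$$
(E_1+ZA)(I-tA)^{-1},\quad E_2,\ \dots,\ E_m .
$$
We require their differences to be $\Theta$-skew. This linear system in $(Z,E_1,\dots,E_m)$ is continuous at $t=0$, so it suffices to show that it has only the zero solution there.

At $t=0$, the differences are supported on the diagonal, column $j$, and the pairs joined by a directed path of length one or two in $G$. Those pairs form a graph of maximum degree at most $\Delta+\Delta^2<p/2$. Lemma 1 gives
$$
E_1+ZA=E_2=\dots=E_m.
$$
For an edge $k\to u$ of $G$, choose one of the two parents in the hypothesis, say $i$, with $i\ne j$. All $E_\ell$ vanish at $(u,i)$, while $(ZA)_{ui}=Z_{uk}$. Thus $Z=0$, and then every $E_\ell$ equals $E_{\ell_1}=0$. ∎

*Proof of Corollary 1.* Consider a different graph sequence with no more edges. Almost every true tuple of precision matrices lies outside its image. The closure of that image adds a set of dimension smaller than that of the true parameter space. Since $d\Phi$ is generically injective, almost every true tuple lies outside the closure too.

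The Kullback–Leibler divergence to that model is then bounded away from zero, and its maximized log-likelihood falls short by order $n$. A sequence with more edges gains at most the saturated likelihood ratio statistic, which is $O_P(1)$, and pays at least $\log n$. There are finitely many sequences. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

Write $K(W)=W^\top\Theta W$ and $K'(W')=W'^\top\Theta'W'$.

**Lemma 3.** *Under the hypotheses of Theorem 3, fix $\Omega'$ and $G'$ with $|G'|\le|G|$. For almost every $W\in\mathcal W(G)$, if $W'\in\mathcal W(G')$ and $K'(W')=K(W)$, then $G'=G$ and $W'=CW$ for a shear $C$.*

The proof adapts the shared-stress argument of Connelly (2005). The use of $\operatorname{tr}N^2$ for graphs without reciprocal edges follows Dettling et al. (2023).

*Proof.* The derivative $dK_I(N)=\Theta N+N^\top\Theta$ is injective on $\mathbb R^G$. In case (a) this holds because $\operatorname{tr}N^2=0$, and in case (b) by Lemma 1.

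Suppose that the lemma fails. Then there is a smooth selection $W'=\psi(W)$ of violations on an open set $\mathcal U$ where $dK$ is injective. As before, $|G'|=|G|$ and $\psi$ is a local diffeomorphism.

*Step 1: the two models have the same least-squares fits.* For symmetric $\Lambda$, consider the quadratic function $f_\Lambda(W)=\operatorname{tr}(\Lambda K(W))$ on $\mathcal W(G)$. When its Hessian is nonsingular, it has a unique critical point $V(\Lambda)$, which is rational in $\Lambda$. For positive definite $\Lambda$ the Hessian is positive definite, and $V(\Lambda)$ is the minimizer. Define $f'_\Lambda$ and $V'(\Lambda)$ likewise. Since $\operatorname{tr}(\Omega\,dK_I(N))=2\operatorname{tr}N=0$, we have $V(\Omega)=I$, and similarly $V'(\Omega')=I$.

Let $\Lambda(W)$ be the orthogonal projection of $\Omega$ onto the complement of the image of $dK_W$, for the trace inner product. It is rational in $W$, regular at $I$, and $\Lambda(I)=\Omega$. So for generic $W$, the Hessian of $f_{\Lambda(W)}$ is nonsingular and $V(\Lambda(W))=W$.

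It follows that $V(\Lambda)\in\mathcal U$ for a nonempty open set of $\Lambda$. Since $f_\Lambda=f_\Lambda'\circ\psi$, we have $\psi(V(\Lambda))=V'(\Lambda)$ for generic $\Lambda$ in this set. By rationality,
$$
K(V(\Lambda))=K'(V'(\Lambda))\quad\text{for all positive definite }\Lambda. \tag{9}
$$
In particular $\inf f_\Lambda=\inf f_\Lambda'$. This equality extends to semidefinite $\Lambda$, because $\inf f_\Lambda=\inf_{\delta>0}\inf f_{\Lambda+\delta I}$.

It now suffices to find $C$ with
$$
C^\top\Theta'C=\Theta,\qquad C\mathcal W(G)=\mathcal W(G'). \tag{10}
$$
Indeed, (10) gives $V'(\Lambda)=CV(\Lambda)$, so $\psi(W)=CW$ somewhere on $\mathcal U$. By Lemma 2 this contradicts the choice of $\psi$.

*Step 2: case (a).* Take $\Lambda=xx^\top$ with $x=e_j+te_k$ and $j\ne k$. Then $f_\Lambda(W)=(Wx)^\top\Theta(Wx)$. If $j\to k$ belongs to $G$, we can arrange $Wx=e_j$, so $\inf f_\Lambda$ is bounded in $t$. Otherwise $(Wx)_k=t$, so it is unbounded. Hence $G'=G$.

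Put $C=V'(\Omega)$ and $\tilde C=V(\Omega')$. By (9), $C^\top\Theta'C=\Theta$ and $\tilde C^\top\Theta\tilde C=\Theta'$. So $\tilde CC$ preserves $\Theta$. Its trace is $p$, because $G$ has no reciprocal edges. Therefore $\tilde C=C^{-1}$.

Differentiate at $\Lambda=\Omega$ in a direction $\dot\Lambda$. Let $N$ and $N'$ be the derivatives of $V$ and $V'$, and put $T=\tilde CN'$. Write $N^*=\Omega N^\top\Theta$. Equation (9) gives $N+N^*=T+T^*$. Differentiating the critical-point equation gives
$$
\operatorname{tr}(\dot\Lambda\,dK_I(H))+2\operatorname{tr}(NH^*)=0\quad\text{for all }H\in\mathbb R^G. \tag{11}
$$
Since $dK_I$ is injective, $N$ ranges over all of $\mathbb R^G$ as $\dot\Lambda$ varies. So does $N'$, by dimension, because $dK'_C(N')=dK_I(N)$.

Comparing (11) at $H=N$ with its primed version at $H=N'$ gives $\operatorname{tr}(NN^*)=\operatorname{tr}(TT^*)$. Squaring $N+N^*=T+T^*$ and taking traces then gives $\operatorname{tr}T^2=\operatorname{tr}N^2=0$. By polarization,
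$$
\operatorname{tr}(\tilde CH_1\tilde CH_2)=0\quad\text{for all }H_1,H_2\in\mathbb R^G .
$$
For a path $j\to k\to u$, take $H_1=e_ke_j^\top$ and $H_2=e_ue_k^\top$. Since $\tilde C_{kk}=1$, we get $\tilde C_{ju}=0$. Consequently
$$
\operatorname{tr}(NT)=\sum_{j\to k\to u}N_{kj}\tilde C_{ju}N'_{uk}=0 .
$$
The $\Theta$-skew matrix $T-N$ thus satisfies $\operatorname{tr}(T-N)^2=0$, so $T=N$. Hence $C\mathbb R^G=\mathbb R^G$. As $C\in\mathcal W(G)$, (10) follows.

*Step 3: case (b).* For positive diagonal $\Lambda$ the minimization separates over columns, so $V(\Lambda)=F$ and $V'(\Lambda)=F'$ do not depend on $\Lambda$. The matrix $F$ is rational in $\Omega$ and equals $I$ at $\Omega=I$. It is therefore invertible outside a null set of $\Omega$ depending only on $G$. Put $C=F'F^{-1}$. By (9), $C^\top\Theta'C=\Theta$.

Let $P_j$ be the $\Theta$-orthogonal projection onto $\operatorname{span}\{e_k:j\to k\text{ in }G\}$, and define $P'_j$ likewise. For $\Lambda=\operatorname{diag}(d)+tH$, with all $d_j>0$ and $H$ symmetric, completing the square gives
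$$
\min f_\Lambda=\operatorname{tr}(\Lambda K(F))-t^2\sum_j\frac{\|P_jFHe_j\|_\Theta^2}{d_j}+O(t^3).
$$
The primed expansion must agree with this for all $d$ and $H$. Hence $\|P_jy\|_\Theta=\|P_j'Cy\|_{\Theta'}$ for all $y$. A vector lies in the range of an orthogonal projection exactly when the projection preserves its norm. So $C$ maps the range of $P_j$ onto that of $P_j'$. Together with $CF=F'$, this gives (10). ∎

*Proof of Theorem 3.* Let $Z(G',\Omega')$ be the set of $W$ for which the conclusion of Lemma 3 fails. These sets form a semialgebraic family in $\Omega'$, and each has dimension at most $|G|-1$. The $m$-tuples lying entirely in $Z(G',\Omega')$ for some $\Omega'$ form a set of dimension at most
$$
\frac{p(p+1)}2+m(|G|-1)<m|G| .
$$
Exclude these null sets for the finitely many $G'$. The conclusion of Lemma 3 then holds at one of the locations, so $G'=G$ and $\Omega'=C\Omega C^\top$ for a shear $C$.

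At any location $x$, the matrix $C^{-1}W'(x)$ lies in $\mathcal W(G)$ and has the same image under $K$ as $W(x)$. If $W(x)\notin Z(G,\Omega)$, it equals $C_1W(x)$ for a shear $C_1$ that preserves $\Theta$. Since $\operatorname{tr}C_1=p$, we have $C_1=I$. ∎

*Proof of Corollary 2.* Let $\theta<1/2$. Scan the nodes in turn. When the list has length $i$, accept the next node if it has at most $i$ edges to or from the list.

These edges have not been examined before, so their number is binomial with parameters $(2i,\theta)$. The rejection probability is at most $\min(2\theta,e^{-ci})$ for a constant $c>0$. The expected total number of rejections is therefore bounded. With probability tending to one, $o(p)$ nodes are rejected and all degrees are at most $(2\theta+o(1))p$. The rejected nodes can then be appended at the end.

If $\theta>1/2$, then $|G|>p(p+1)/2$ with probability tending to one. The map $K$ then has fibers of positive dimension through generic points. ∎
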